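\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aplemma}{Lemma}
\renewcommand{\theaplemma}{A.\arabic{aplemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Necessary and Sufficient Condition for Exponential Stabilization under Random and Malicious Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete-time linear plant that receives zero input when a packet exchange fails. All that is known about the failures is a bound $\rho$ on their long-run ratio. Cetinkaya, Ishii, and Hayakawa gave a sufficient condition for stabilization in terms of a linear gain and a quadratic function. We replace the quadratic function by an ordered chain of seminorms and prove that the resulting condition is necessary and sufficient for exponential stabilization, uniformly over each loss budget. Sufficiency is achieved by a static event-triggered law. Necessity holds against all deterministic causal controllers that attempt an exchange at every step. For stabilizable single-input plants with no eigenvalue on the unit circle, failure of the condition lets an attacker make the state unbounded against every such controller. We also show that the quadratic condition requires $\rho<1/n$ for single-input plants with $n$ unstable eigenvalues, whereas the exact threshold can be arbitrarily close to one. Finally, we compute the threshold for a family of third-order plants and prove that static linear gains cannot approach it.
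\end{abstract}

\section{Introduction}

A feedback loop that is closed over a network loses packets through congestion and noise, and it may lose many more through jamming. Losses of the first kind can be described statistically \cite{schenato}. For those of the second kind, one can usually bound only the resources of the attacker \cite{depersis}. A basic security question is how large a fraction of the packets a given plant can afford to lose.

Cetinkaya, Ishii, and Hayakawa \cite{cih} treated both kinds of losses through a single bound $\rho$ on the long-run failure ratio. Their main theorem states that an event-triggered linear law stabilizes the plant $(A,B)$ almost surely if there are a gain $K$, a matrix $P>0$, and scalars $0<\beta<1\le\varphi$ with
\begin{equation}\label{eq:quad}
(A+BK)^{\mathrm T}P(A+BK)\le\beta P,\qquad A^{\mathrm T}PA\le\varphi P,\qquad (1-\rho)\ln\beta+\rho\ln\varphi<0 .
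\end{equation}
In \cite{cih2}, the same authors reduced the conservatism by using arbitrary induced norms, products over several steps, and linear programming. That result is a sufficient test for a given linear closed loop. When these tests fail, they do not tell whether another controller would succeed. Resilience can also be increased by placing a predictor at the actuator \cite{feng}, but this changes the architecture. Here we keep the zero-input actuator of \cite{cih}.

In this paper, we give an exact condition for the existence of an exponentially stabilizing controller (Theorem~\ref{thm:main}). It applies to every pair $(A,B)$ and every $\rho\in[0,1)$. The three inequalities in \eqref{eq:quad} are imposed, with general norms and nonlinear feedback, on each level of a chain of invariant subspaces. In addition, the ratio $\varphi/\beta$ must be nondecreasing along the chain. If the condition holds, a static event-triggered law suffices. If it fails, no deterministic controller that attempts an exchange at every step achieves exponential stability uniformly over each loss budget, even with unlimited memory and perfect acknowledgements. When $A$ has no eigenvalue on the unit circle, no such controller achieves even uniform local boundedness. If moreover the plant is stabilizable and has a single input, then one admissible loss sequence already makes the state unbounded (Theorem~\ref{thm:attack}). These statements include the critical value of $\rho$.

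The improvement over \eqref{eq:quad} can be large. For a single-input plant with $n$ unstable eigenvalues, we prove that \eqref{eq:quad} forces $\rho<1/n$, while the exact threshold can be arbitrarily close to one. We also exhibit third-order plants for which the threshold is strictly above the supremum attainable by static linear gains. For those plants, no refinement of the analysis in \cite{cih2} of the loop $u=Kx$ can reach the threshold.

The closest converse results concern arbitrary switching. There, stabilizability is characterized through control Lyapunov functions and norms \cite{blanchini,hu,hu2}, and recent work gives convex characterizations and shows that memory is not needed \cite{lima,lima2}. It is also known in that setting that nonlinear feedback can outperform linear feedback \cite{bm,hu2}. These results do not apply directly to our problem, since an unrestricted attacker would drop every packet. A converse theorem under an average dwell-time constraint, for systems without control, is given in \cite{dt}. We borrow the construction of a norm from a worst-case value, which goes back to Rota and Strang \cite{rota}. We also use the notion of initial credit from energy games \cite{brim} and a penalization in the style of Ekeland \cite{ekeland}. The new step is Proposition~\ref{prop:key}. It obtains $\beta$, $\varphi$, and the order of the levels from the rate at which the worst-case overshoot grows with the attacker's initial credit.

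Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} contains the main theorem, its sufficiency part, and design methods. Section~\ref{sec:attack} proves necessity from the attacker's side. Examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

We write $\mathbb N$ and $\mathbb N_0$ for the positive and the nonnegative integers, $\|\cdot\|$ for the Euclidean norm, and $\ln^+s=\max\{0,\ln s\}$. An eigenvalue is called unstable if its modulus is at least one. The stable subspace of $A$ is denoted by $E_{\mathrm s}$, and $(\bar A,\bar B)$ is the pair induced by $(A,B)$ on $\R^n/E_{\mathrm s}$.

\section{Networked Control Problem and Packet Loss Model}\label{sec:problem}

We first recall the setting of \cite{cih} and specify the controllers against which necessity will be proved.

\subsection{Networked Control System}

The plant is
\begin{equation}\label{eq:plant}
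x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,\quad t\in\mathbb N_0,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. Exchanges are attempted at times $0=\tau_0<\tau_1<\cdots$. We set $l(i)=1$ if the attempt at $\tau_i$ fails, and $l(i)=0$ otherwise. A static feedback $K\colon\R^n\to\R^m$ produces the input
\begin{equation}\label{eq:input}
u(t)=(1-l(i))K(x(\tau_i)),\qquad \tau_i\le t<\tau_{i+1}.
\end{equation}

For the converse results we take $\tau_i=i$, as in the instability analysis of \cite{cih}. A \emph{causal controller} is then any law
\begin{equation}\label{eq:causal}
u(t)=(1-l(t))\,\Psi_t\big(x_0,l(0),\dots,l(t-1)\big)
\end{equation}
with arbitrary maps $\Psi_t$. This covers every deterministic dependence on time, on current and past states, and on past inputs and losses.

\subsection{Network Characterization}

Let $L(k)=\sum_{i=0}^{k-1}l(i)$ and fix $\rho\in[0,1)$. A loss sequence is \emph{$\rho$-admissible} if
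\begin{equation}\label{eq:adm}
\limsup_{k\to\infty}L(k)/k\le\rho .
\end{equation}
The main theorem of \cite{cih} assumes \eqref{eq:adm} almost surely. That paper derives suitable values of $\rho$ for Markov losses, for attacks, and for their combinations.

A \emph{budget} is a nondecreasing sequence $\kappa=(\kappa_k)_{k\in\mathbb N_0}$ of nonnegative numbers with $\kappa_k/k\to0$. Let
\[
\cL_\kappa=\{l:\ L(k)\le\rho k+\kappa_k\ \text{for all }k\}.
\]
A sequence is $\rho$-admissible if and only if it belongs to some $\cL_\kappa$. Indeed, for an admissible sequence one can take
\begin{equation}\label{eq:budget}
\kappa_k=\max_{0\le j\le k}\big(L(j)-\rho j\big).
\end{equation}
Our stability bounds will be uniform over each $\cL_\kappa$, with constants that may depend on $\kappa$.

\section{Event-Triggered Control Design}\label{sec:design}

The following definition replaces \eqref{eq:quad}.

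\begin{definition}\label{def:cert}
A \emph{$\rho$-certificate} for $(A,B)$ with $r$ levels consists of $A$-invariant subspaces
$\{0\}=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_r=\R^n$,
seminorms $V_j$ on $W_j$ with kernel $W_{j-1}$, and scalars $0<\beta_j<1\le\varphi_j$ such that, for $j=1,\dots,r$ and $x\in W_j$,
\begin{align}
\min_{u:\,Bu\in W_j}V_j(Ax+Bu)&\le\beta_jV_j(x),\label{eq:c1}\\
V_j(Ax)&\le\varphi_jV_j(x),\label{eq:c2}\\
(1-\rho)\ln\beta_j+\rho\ln\varphi_j&<0,\label{eq:c3}
\end{align}
and such that
\begin{equation}\label{eq:c4}
\varphi_1/\beta_1\le\varphi_2/\beta_2\le\dots\le\varphi_r/\beta_r .
\end{equation}
\end{definition}

The inequality \eqref{eq:c3} is strict, and its left side increases with $\rho$. Hence the values of $\rho$ that admit a certificate form an interval $[0,\rho^*)$, possibly empty. We call $\rho^*\in[0,1]$ the \emph{threshold} of the plant.

A certificate defines a control law as follows. Let $\Pi_j$ be the orthogonal projection onto $W_j\cap W_{j-1}^\perp$, and let $v_j(x)=V_j(\Pi_jx)$. Then $\sum_jv_j$ is a norm on $\R^n$. For $z\in\im\Pi_j$, let $K_j(z)$ be the minimizer of least Euclidean norm in \eqref{eq:c1} with $x=z$. It is orthogonal to $\{u:Bu\in W_{j-1}\}$, and it satisfies $V_j(BK_j(z))\le(\beta_j+\varphi_j)V_j(z)$. It follows that $\|K_j(z)\|\le c\|z\|$ for a constant $c$. Any other choice of $K_j$ that satisfies this bound and the inequality in \eqref{eq:c1} may be used instead. In \eqref{eq:input} we set $K(x)=\sum_jK_j(\Pi_jx)$ and, for a given $\theta\in\mathbb N$,
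\begin{equation}\label{eq:trigger}
\tau_{i+1}=\min\big\{t>\tau_i:\ t\ge\tau_i+\theta\ \text{ or }\ v_j(Ax(t)+Bu(\tau_i))>\beta_jv_j(x(\tau_i))\text{ for some }j\big\}.
\end{equation}
This is the triggering rule of \cite{cih}, applied on every level.

\subsection{Stability Analysis}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every pair $(A,B)$ and every $\rho\in[0,1)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $(A,B)$ has a $\rho$-certificate, that is, $\rho<\rho^*$.
\item[(ii)] There is a law of the form \eqref{eq:input}, \eqref{eq:trigger} with the following property. For each $\theta\in\mathbb N$ there is $\lambda\in(0,1)$ such that, for each budget $\kappa$ and some $C=C(\theta,\kappa)$,
\[
\|x(t)\|\le C\lambda^t\|x_0\|,\qquad x_0\in\R^n,\ l\in\cL_\kappa,\ t\in\mathbb N_0 .
\]
\item[(iii)] There is a causal controller \eqref{eq:causal} such that, for each budget $\kappa$, there are $C,\delta>0$ and $\lambda\in(0,1)$ with
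\[
\|x(t)\|\le C\lambda^t,\qquad \|x_0\|\le\delta,\ l\in\cL_\kappa,\ t\in\mathbb N_0 .
\]
\end{enumerate}
If $A$ has no eigenvalue of modulus one, they are also equivalent to
\begin{enumerate}
\item[(iv)] Statement (iii) with $\lambda=1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Taking $\theta=1$ shows that (ii) implies (iii), and (iii) clearly implies (iv). The implications from (iii) and (iv) to (i) are proved in Section~\ref{sec:attack}. Here we show that (i) implies (ii). The constants $c_1,c_2,\dots$ below depend only on the plant and the control law.

Write $\gamma_j(0)=\beta_j$ and $\gamma_j(1)=\varphi_j$. With $x=x(\tau_i)$,
\[
x(\tau_i+1)=\sum_{h=1}^r\big[A\Pi_hx+(1-l(i))BK_h(\Pi_hx)\big].
\]
The $h$th term lies in $W_h$. Therefore $v_j$ vanishes on the terms with $h<j$, and it is at most $\gamma_j(l(i))v_j(x)$ on the term with $h=j$. On a term with $h>j$ it is at most a constant times $v_h(x)$. Thus
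\begin{equation}\label{eq:step}
v_j(x(t))\le\gamma_j(l(i))\,v_j(x(\tau_i))+c_1\sum_{h>j}v_h(x(\tau_i))
\end{equation}
for $t=\tau_i+1$. If $\tau_i+2\le t\le\tau_{i+1}$, then no attempt was triggered at $t-1$, so $v_j(x(t))\le\beta_jv_j(x(\tau_i))$. Hence \eqref{eq:step} holds for all $\tau_i<t\le\tau_{i+1}$.

Let $\mu_j=\ln(\varphi_j/\beta_j)>0$. By \eqref{eq:c3} there is $\varepsilon>0$ with
$\gamma_j(l)\le e^{-\varepsilon+\mu_j(l-\rho)}$ for all $j$ and $l\in\{0,1\}$.
Fix a sequence in $\cL_\kappa$ and an index $k$. For $0\le i\le k$ define
\[
s_i=\kappa_k+\rho i-L(i)\ge0,\qquad y_j(i)=e^{\varepsilon i+\mu_js_i}\,v_j(x(\tau_i)).
\]
Since $s_{i+1}=s_i+\rho-l(i)$, inequality \eqref{eq:step} gives
\[
y_j(i+1)\le y_j(i)+c_2\sum_{h>j}e^{(\mu_j-\mu_h)s_i}y_h(i)\le y_j(i)+c_2\sum_{h>j}y_h(i),
\]
where the last step uses \eqref{eq:c4} and $s_i\ge0$. This recursion is triangular with unit diagonal, so $\max_jy_j(k)\le c_3(k+1)^{r-1}\max_jy_j(0)$. As $s_0=\kappa_k$ and $s_k\ge0$,
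\begin{equation}\label{eq:decay}
\|x(\tau_k)\|\le c_4C_\kappa e^{-\varepsilon k/2}\|x_0\|,\qquad
C_\kappa=\sup_{i\in\mathbb N_0}(i+1)^{r-1}e^{\mu_r\kappa_i-\varepsilon i/2}<\infty .
\end{equation}
For $\tau_k\le t<\tau_{k+1}$ we have $\|x(t)\|\le c_5\|x(\tau_k)\|$ by \eqref{eq:step}, and $k\ge t/\theta-1$. This proves (ii) with $\lambda=e^{-\varepsilon/(2\theta)}$ and $C=c_6C_\kappa$.
\end{IEEEproof}

\begin{corollary}\label{cor:as}
Let $\rho<\rho^*$, and let $l$ be a given random process that satisfies \eqref{eq:adm} almost surely. For every $\theta$, the law defined by a $\rho$-certificate makes the origin almost surely asymptotically stable. That is, $x(t)\to0$ almost surely, and $\mathbb P[\sup_t\|x(t)\|>\epsilon]\to0$ as $x_0\to0$ for each $\epsilon>0$. The convergence is exponential.
\end{corollary}

\begin{IEEEproof}
With the random budget \eqref{eq:budget}, the quantity $C_\kappa$ in \eqref{eq:decay} is an almost surely finite random variable. Both claims follow from $\|x(t)\|\le c_6C_\kappa\lambda^t\|x_0\|$.
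\end{IEEEproof}

The main theorem of \cite{cih} is the case $r=1$, $V_1(x)=(x^{\mathrm T}Px)^{1/2}$, $K(x)=Kx$, $\beta_1=\sqrt\beta$, and $\varphi_1=\sqrt\varphi$.

\begin{remark}
The uniformity in (iv) is what Lyapunov stability requires against an attacker who has a fixed budget and sees the state. If a controller violates (iv) for a budget $\kappa$, then there are arbitrarily small initial states from which some sequence in $\cL_\kappa$ drives the state out of the unit ball. The attacker can select that sequence after observing $x_0$.
\end{remark}

The next result shows that \eqref{eq:quad} has a ceiling, however mild the instability of the plant.

\begin{proposition}\label{prop:cap}
Suppose $A$ has $n_{\mathrm u}>\rank B$ unstable eigenvalues, counted with multiplicity. Then \eqref{eq:quad} implies $\rho<(\rank B)/n_{\mathrm u}$.
\end{proposition}

\begin{IEEEproof}
Let $b=\rank B$. Give $\R^n/E_{\mathrm s}$ the quotient norm $|\cdot|$ of $(x^{\mathrm T}Px)^{1/2}$, which is again an inner product norm. Applying \eqref{eq:quad} to representatives of least norm gives $|\bar Az|\le\sqrt\varphi\,|z|$ and $\dist(\bar Az,\im\bar B)\le\sqrt\beta\,|z|$. So $|\bar Az|\le\sqrt\beta\,|z|$ on the subspace $\{z:\bar Az\perp\im\bar B\}$, whose dimension is at least $n_{\mathrm u}-b$. Hence $n_{\mathrm u}-b$ singular values of $\bar A$ are at most $\sqrt\beta$, and
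$1\le|\det\bar A|^2\le\beta^{n_{\mathrm u}-b}\varphi^{b}$.
The last inequality in \eqref{eq:quad} therefore fails for $\rho\ge b/n_{\mathrm u}$.
\end{IEEEproof}

\subsection{Feedback Design for Event-Triggered Control}

We first note that stable modes can be set aside, and that a single input then leaves only one level.

\begin{lemma}\label{lem:reduce}
(a) If $(\bar A,\bar B)$ has a $\rho$-certificate, or if $E_{\mathrm s}=\R^n$, then $(A,B)$ has a $\rho$-certificate.

(b) Let $(A,B)$ be controllable with $\rank B=1$ and with only unstable eigenvalues. If a nonzero $A$-invariant subspace $W_1$ carries a norm satisfying \eqref{eq:c1} with $\beta_1<1$, then $W_1=\R^n$.
\end{lemma}

\begin{IEEEproof}
(a) Pull back the subspaces and seminorms to $\R^n$. If $E_{\mathrm s}\ne\{0\}$, insert it as the first level, with a norm in which $A$ is a strict contraction. On this level take $\varphi=1$, and take $\beta<1$ close enough to one for \eqref{eq:c1} and \eqref{eq:c4} to hold.

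(b) A proper invariant subspace meets $\im B$ only at zero. Then \eqref{eq:c1} would make $A$ a strict contraction on $W_1$, which is impossible.
\end{IEEEproof}

Certificates can be sought by linear programming. Let $w$ range over finite binary words, with length $|w|$ and number of ones $L(w)$, and let $\emptyset$ be the empty word. A \emph{tree} of $(A,B)$ is a map $w\mapsto\xi(w)\in\R^n$ such that
\begin{equation}\label{eq:tree}
\xi(w1)=A\xi(w),\qquad \xi(w0)-A\xi(w)\in\im B .
\end{equation}
Its \emph{root} is $\xi(\emptyset)$. A tree of depth $T$ is defined only for $|w|\le T$. For given $\beta$ and $\varphi$, put
\begin{equation}\label{eq:gamma}
\gamma(w)=\beta^{|w|-L(w)}\varphi^{L(w)} .
\end{equation}

\begin{proposition}\label{prop:lp}
$(A,B)$ has a one-level $\rho$-certificate if and only if, for some $0<\beta<1\le\varphi$ satisfying \eqref{eq:c3} and some $T\in\mathbb N$, the following linear program is feasible: find trees $\xi_1,\dots,\xi_n$ of depth $T$, rooted at the standard basis vectors, with $\|\xi_i(w)\|_1\le\gamma(w)$ for $|w|=T$.
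\end{proposition}

\begin{IEEEproof}
Given a solution, let $D$ be the convex hull of the points $\pm\xi_i(w)/\gamma(w)$ with $|w|<T$. It contains the unit ball of $\|\cdot\|_1$, and hence also the corresponding points with $|w|=T$. By \eqref{eq:tree}, each generating point $y$ satisfies $Ay\in\varphi D$ and $Ay+Bu\in\beta D$ for some $u$. Convex combinations extend this to all of $D$, as in vertex control \cite{gutman}. The norm with unit ball $D$ is thus a certificate.

Conversely, the feedback of a one-level certificate generates trees with $\|\xi_i(w)\|_1\le c\,\gamma(w)$. Multiply $\beta$ and $\varphi$ by a factor $\zeta>1$ that preserves \eqref{eq:c3} and $\beta<1$, and take $T$ with $\zeta^T\ge c$.
\end{IEEEproof}

For a given chain, the same program applies to each quotient $W_j/W_{j-1}$. For planar plants, the condition reduces to one on three scalars.

\begin{corollary}\label{cor:planar}
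Let $n=2$ and $\rank B=1$, and let $(A,B)$ be controllable with two unstable eigenvalues. Then $\rho<\rho^*$ if and only if there are $0<\beta<1\le\varphi$ satisfying \eqref{eq:c3} and $f_1\in\R$ such that the sequence
\[
f_0=1,\qquad f_{N+2}=(\tr A)f_{N+1}-(\det A)f_N
\]
satisfies $|f_N|\le\beta\varphi^{N-1}$ for all $N\ge1$.
\end{corollary}

\begin{IEEEproof}
Let $c\ne0$ be a row vector with $cB=0$. By controllability, $c$ and $cA$ are independent. So the sequences in question are exactly $f_N=cA^Nz$ with $cz=1$.

By Lemma~\ref{lem:reduce}(b), a certificate consists of one norm $V$. Let $z$ minimize $V$ subject to $cz=1$. Then $|cAx|V(z)\le\min_uV(Ax+Bu)\le\beta V(x)$ for all $x$. Taking $x=A^{N-1}z$ gives the required bound.

Conversely, set $V(x)=\sup_{N\ge1}|cA^Nx|/\varphi^{N-1}$. This is finite at $z$ and $Az$. These two vectors are independent, since otherwise $f_1$ would be an eigenvalue of modulus less than one. As $cA$ and $cA^2$ are independent, $V$ is a norm, and it satisfies \eqref{eq:c2}. We can choose $u$ with $Ax+Bu=(cAx)z$. Then $V(Ax+Bu)\le V(x)V(z)\le\beta V(x)$.
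\end{IEEEproof}

\section{Attacker's Perspective}\label{sec:attack}

In this section we complete the proof of Theorem~\ref{thm:main} and then construct destabilizing attacks.

A causal controller and an initial state $x_0$ define a tree $\xi_{x_0}$, where $\xi_{x_0}(w)$ is the state reached under the loss word $w$. The controller may be nonlinear, but the set of all trees is a linear space. If $\xi$ is a tree, so is each subtree $v\mapsto\xi(wv)$. A subtree can be replaced by any tree with the same root. The image of a tree in the quotient by an invariant subspace is a tree of the quotient pair.

For a slope $\sigma>0$ and an initial credit $s\ge0$, define
\[
b(w)=\sigma|w|-L(w),\qquad
\cC^\sigma_s=\{w:\ s+b(v)\ge0\text{ for every prefix $v$ of $w$, including }w\}.
\]
These are the words available to an attacker who starts with credit $s$, earns $\sigma$ per step, and pays one per loss. We first show that a controller that handles all budgets also handles a slightly larger slope.

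\begin{lemma}\label{lem:widen}
If a controller satisfies (iii), then for all large $N\in\mathbb N$,
\[
\|\xi_{x_0}(w)\|\le Ne^{-|w|/N},\qquad \|x_0\|\le1/N,\quad w\in\cC_1^{\rho+1/N}.
\]
If it satisfies (iv), the same holds with the bound $N$.
\end{lemma}

\begin{IEEEproof}
The assertion for one $N$ implies it for all larger $N$. Suppose it fails for every $N$, at some $x_N$ and $w_N$. Put
$\kappa_k=1+\sup_N\min\{k,|w_N|\}/N$.
For any $N_0$, the terms with $N\ge N_0$ are at most $k/N_0$, and the other terms are bounded in $k$. So $\kappa$ is a budget. Each $w_N$, followed by zeros, belongs to $\cL_\kappa$. For large $N$ this contradicts (iii), respectively (iv), for the budget $\kappa$.
\end{IEEEproof}

The following proposition is the main step.

\begin{proposition}\label{prop:key}
Let all eigenvalues of $A$ have modulus greater than one, and let $0\le\rho<\sigma<1$. If every vector is the root of a tree that is bounded on $\cC_1^\sigma$, then $(A,B)$ has a $\rho$-certificate.
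\end{proposition}

\begin{IEEEproof}
We write $\cC_s=\cC_s^\sigma$ and proceed in four steps.

\emph{Step 1: the overshoot is at most exponential in the credit.}
By combining trees rooted at a basis, we obtain $C\ge1$ and, for each $x$, a tree $\Xi_x$ with root $x$ and $\|\Xi_x(w)\|\le C\|x\|$ on $\cC_1$. Call $w$ an exit word if $w\notin\cC_1$ but all its proper prefixes are in $\cC_1$. An exit word ends in a loss and has $b(w)<-1$. Hence, with $D=C\|A\|>1$, we have $\|\Xi_x(w)\|\le D\|x\|$ on $\cC_1$ and on all exit words.

Every word factors uniquely as $w=w_1\cdots w_jv$, with $j\ge0$ exit words $w_i$ and with $v\in\cC_1$. Define a tree $\xi$ by following $\Xi_x$ and restarting from the current state after each exit word. If $w\in\cC_s$, then $-s\le b(w_1\cdots w_j)\le-j$. Therefore
\begin{equation}\label{eq:overshoot}
\|\xi(w)\|\le D^{s+1}\|x\|,\qquad w\in\cC_s,\ s\ge0 .
\end{equation}

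\emph{Step 2: a growth rate for each invariant subspace.}
For an $A$-invariant subspace $W\ne\R^n$, define
\[
M_W(s)=\inf\Big\{\ln\sup_{w\in\cC_s}\|\xi(w)\|:\ \xi\text{ is a tree of }(A,B),\ \dist(\xi(\emptyset),W)=1\Big\},
\qquad
\alpha(W)=\liminf_{s\to\infty}\frac{M_W(s)}{s}.
\]
Applying \eqref{eq:overshoot} to a unit vector orthogonal to $W$ gives $0\le M_W(s)\le(s+1)\ln D$. The word consisting of $\lfloor s\rfloor$ ones lies in $\cC_s$, and $\|A^kx\|\ge c\Lambda^k\|x\|$ for some $c>0$ and $\Lambda>1$. Hence $0<\alpha(W)<\infty$. If $W\subset W'$, a root at distance one from $W'$ is at distance at least one from $W$. Rescaling the tree gives $M_W\le M_{W'}$, so
\begin{equation}\label{eq:mono}
\alpha(W)\le\alpha(W').
\end{equation}

\emph{Step 3: the growth rate determines $\beta$ and $\varphi$.}
Fix $W$, and write $M=M_W$ and $\alpha=\alpha(W)$. With $\tilde\rho=(\rho+\sigma)/2$, set
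\[
\beta=e^{-\alpha\tilde\rho},\qquad\varphi=e^{\alpha(1-\tilde\rho)},\qquad\eta=\alpha(\sigma-\tilde\rho)>0 .
\]
Then $0<\beta<1<\varphi$, inequality \eqref{eq:c3} holds, and $\varphi/\beta=e^\alpha$. The weight \eqref{eq:gamma} satisfies
\begin{equation}\label{eq:weight}
\ln\gamma(w)=-\alpha b(w)+\eta|w|\ge-\alpha b(w)+\eta|b(w)| .
\end{equation}
Give $\R^n/W$ the norm $\dist(\cdot,W)$. We claim that the quotient pair has a tree $\bar\xi$ with nonzero root and
\begin{equation}\label{eq:finite}
\sup_w\|\bar\xi(w)\|/\gamma(w)<\infty .
\end{equation}

Suppose not. Apply Lemma~\ref{lem:compact} in the Appendix to the quotient pair, with $\omega=1/\gamma$ and $R=e$. It gives $T$ such that every tree $\xi$ of $(A,B)$ with $\dist(\xi(\emptyset),W)=1$ has a word $w$ with
\[
|w|\le T,\qquad \dist(\xi(w),W)\ge e\,\gamma(w).
\]
Let $s\ge T$. Then $w\in\cC_s$, and $wv\in\cC_s$ for all $v\in\cC_{s+b(w)}$. The definition of $M$, applied to the rescaled subtree at $w$, and \eqref{eq:weight} yield
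\begin{equation}\label{eq:dp}
\ln\sup_{v\in\cC_s}\|\xi(v)\|\ge1+M(s+b(w))-\alpha b(w)+\eta|b(w)| .
\end{equation}
By the definition of $\alpha$, we can choose $H\ge T$ with
\[
M(H)\le(\alpha+\eta/2)H,\qquad \eta H/2\ge(\alpha+\eta)T+1 .
\]
Let $F(s)=M(s)-\alpha s+\eta|s-H|$ for $s\ge0$. Its infimum $F_*$ is finite, because $M\ge0$ and $M(s)\ge(\alpha-\eta)s$ for large $s$.

For $s\ge T$, add $-\alpha s+\eta|s-H|$ to both sides of \eqref{eq:dp}. By the triangle inequality, the right side becomes at least $1+F(s+b(w))\ge1+F_*$. Taking the infimum over $\xi$ gives $F(s)\ge1+F_*$. For $s<T$,
\[
F(s)\ge\eta H-(\alpha+\eta)T\ge\eta H/2+1\ge F(H)+1\ge1+F_* .
\]
Thus $F_*\ge1+F_*$. This contradiction proves the claim.

\emph{Step 4: construction of the chain.}
Let $Z\subset\R^n/W$ be the set of roots of quotient trees satisfying \eqref{eq:finite}. For $z\in Z$, let $V(z)$ be the infimum of the left side of \eqref{eq:finite} over such trees with root $z$. By linearity and Step 3, $Z$ is a nonzero subspace. The function $V$ is a seminorm with $V(z)\ge\|z\|$, so it is a norm on $Z$.

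Since $\gamma(1w)=\varphi\gamma(w)$, the subtree at $1$ shows that $Az\in Z$ and $V(Az)\le\varphi V(z)$. So the preimage $W'$ of $Z$ in $\R^n$ is $A$-invariant. The subtree at $0$ has a root $Az+Bu$ (modulo $W$) in $Z$, and hence $Bu\in W'$. Since $\gamma(0w)=\beta\gamma(w)$, we obtain
\[
\inf_{u:\,Bu\in W'}V(Az+Bu)\le\beta V(z).
\]
The infimum is attained, because $Z$ is finite-dimensional. Thus $V$ defines a seminorm on $W'\supsetneq W$ with kernel $W$ that satisfies \eqref{eq:c1}--\eqref{eq:c3}.

Start with $W_0=\{0\}$ and repeat this construction until $\R^n$ is reached. Level $j$ has $\varphi_j/\beta_j=e^{\alpha(W_{j-1})}$, so \eqref{eq:c4} follows from \eqref{eq:mono}.
\end{IEEEproof}

\begin{IEEEproof}[Completion of the proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduce}(a), we may assume $E_{\mathrm s}\neq\R^n$, and it suffices to find a certificate for $(\bar A,\bar B)$.

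Assume (iii), and take $N$ in Lemma~\ref{lem:widen} with $\sigma=\rho+1/N<1$. For $\|x_0\|\le1/N$, the map $w\mapsto e^{|w|/N}\xi_{x_0}(w)$, taken modulo $E_{\mathrm s}$, is a tree of $(e^{1/N}\bar A,\bar B)$ that is bounded on $\cC_1^\sigma$. By scaling, every vector is the root of such a tree. All eigenvalues of $e^{1/N}\bar A$ have modulus greater than one, so Proposition~\ref{prop:key} gives a certificate for this pair. By homogeneity, it is also a certificate for $(\bar A,\bar B)$.

If $A$ has no eigenvalue of modulus one and (iv) holds, the same argument applies without the exponential factors.
\end{IEEEproof}

For single-input plants, no uniformity over budgets is needed in the converse.

\begin{theorem}\label{thm:attack}
Let $(A,B)$ be stabilizable with $\rank B=1$, and let $A$ have no eigenvalue of modulus one. Suppose $\rho^*\le\rho<1$. Then for every causal controller \eqref{eq:causal} and every $x_0\notin E_{\mathrm s}$, there is a $\rho$-admissible loss sequence with $\sup_t\|x(t)\|=\infty$.
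\end{theorem}

\begin{IEEEproof}
We pass to $\R^n/E_{\mathrm s}$ and work with the image of the tree $\xi_{x_0}$. We may thus assume that $(A,B)$ is controllable, that all eigenvalues have modulus greater than one, and that $x_0\ne0$. By Lemma~\ref{lem:reduce}(a), this pair has no $\rho$-certificate.

Fix $\rho<\sigma'<\sigma<1$, and let $Z_s$ be the subspace of roots of trees that are bounded on $\cC_s^{\sigma'}$. These subspaces decrease with $s$. So they all equal one subspace $Z$ for $s\ge s_0$, with some $s_0\ge1$. Proposition~\ref{prop:key} shows that $Z$ is a proper subspace. Taking subtrees at $1$ gives $AZ_{s_0+1}\subset Z_{s_0}$, so $Z$ is invariant. By controllability, $Z\cap\im B=\{0\}$.

Let $\xi$ be bounded on $\cC_{s_0}^{\sigma'}$. Its subtree at $0^k$, the word of $k$ zeros, is bounded on the same set, so $\xi(0^k)\in Z$. Consequently $\xi(0^{k+1})-A\xi(0^k)\in Z\cap\im B=\{0\}$. Then $A^k\xi(\emptyset)=\xi(0^k)$ is bounded, which forces $\xi(\emptyset)=0$. Hence $Z=\{0\}$.

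Choose $J\ge s_0/(\sigma-\sigma')$. Apply Lemma~\ref{lem:compact} with $R=2$ and with $\omega$ the indicator of $\{w\in\cC_{s_0}^{\sigma'}:|w|\ge J\}$. Its first alternative is excluded, since $Z=\{0\}$ and only finitely many words are shorter than $J$. So there is $T(\sigma)$ such that every tree with nonzero root has a word $w$ with
\begin{equation}\label{eq:double}
1\le|w|\le T(\sigma),\qquad L(w)\le\sigma|w|,\qquad\|\xi(w)\|\ge2\|\xi(\emptyset)\| .
\end{equation}

Now take $\sigma_\nu\downarrow\rho$ in $(\rho,1)$. In phase $\nu$, the attacker repeatedly applies \eqref{eq:double} with $\sigma=\sigma_\nu$ to the current subtree. The phase contains at least one word, and it ends with the first word after which the total elapsed time exceeds $(\nu+1)T(\sigma_{\nu+1})$. The norm at least doubles with each word, so the state is unbounded. At a time $k$ in phase $\nu\ge2$, the unfinished word contributes at most $T(\sigma_\nu)\le k/\nu$ losses. The bounds on the loss ratios of the finished words tend to $\rho$. Hence \eqref{eq:adm} holds.
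\end{IEEEproof}

To compare linear and nonlinear feedback in Example 3, we need the following variant.

\begin{lemma}\label{lem:linear}
Let $(A,B)$ be controllable with $\rank B=1$ and with all eigenvalues of modulus greater than one. Suppose the linear law $u(t)=(1-l(t))Kx(t)$ keeps every trajectory bounded under every $\rho$-admissible sequence. Then there is a one-level $\rho$-certificate $(V,\beta,\varphi)$ with $V((A+BK)x)\le\beta V(x)$ for all $x$.
\end{lemma}

\begin{IEEEproof}
Consider only the trees with $\xi(w0)=(A+BK)\xi(w)$. They form a linear space that is closed under subtrees and restarts. Lemma~\ref{lem:compact} holds within this class, since convergence of the roots implies convergence at every word.

If all these trees are bounded on $\cC_1^{\sigma'}$ for some $\sigma'\in(\rho,1)$, then Steps 1--4 of the proof of Proposition~\ref{prop:key} apply to this class with $W=\{0\}$. They give a nonzero subspace, invariant under $A$ and $A+BK$, with a norm satisfying the required inequalities. By Lemma~\ref{lem:reduce}(b), this subspace is $\R^n$. Otherwise, the subspace $Z$ in the proof of Theorem~\ref{thm:attack}, formed from this class, is proper for every $\sigma'$. The rest of that proof then produces an unbounded trajectory, contrary to the assumption.
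\end{IEEEproof}

\section{Examples}\label{sec:examples}

The first two examples compare the threshold with \eqref{eq:quad}. The last two show that neither the nonlinearity of the feedback nor the ordering \eqref{eq:c4} can be dispensed with.

\subsubsection*{A) Example 1}

The first example of \cite{cih} has
\[
A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix},
\]
and is stabilized there for $\rho=0.4$. Both eigenvalues have modulus $\sqrt{1.15}$. By Proposition~\ref{prop:cap}, no choice of $K$ and $P$ satisfies \eqref{eq:quad} for $\rho\ge0.5$.

In Corollary~\ref{cor:planar}, take $f_1=\beta=0.56$ and $\varphi=1.38$. To three decimals,
\[
\begin{array}{c|cccccc}
N&2&3&4&5&6&7\\\hline
|f_N|&0.026&0.589&1.268&1.984&2.709&3.407\\
\beta\varphi^{N-1}&0.773&1.066&1.472&2.031&2.803&3.868
\end{array}
\]
Solving the recursion gives $|f_N|\le(1+0.49^2/0.0475)^{1/2}\,1.15^{N/2}<2.47\cdot1.15^{N/2}$, which is below $\beta\varphi^{N-1}$ for $N\ge8$. Also $0.36\ln\beta+0.64\ln\varphi<-0.002$. Hence $\rho^*>0.64$.

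\subsubsection*{B) Example 2}

Fix $n\ge2$ and $\rho<1$. We construct a single-input plant with $n$ eigenvalues outside the unit circle and $\rho^*>\rho$. For such a plant, \eqref{eq:quad} covers only ratios below $1/n$.

Choose an integer $h>n/(1-\rho)$. Let $O$ be a real orthogonal matrix with the distinct eigenvalues $\exp(2\pi\mathrm i(j-\frac{n+1}2)/h)$, $j=1,\dots,n$, and let $B$ be a unit cyclic vector of $O$. Set $A=aO$ with $a>1$, and use the gain $K=-B^{\mathrm T}A$ at every step. With $y(t)=A^{-t}x(t)$ and $b_t=O^{-t}B$,
\[
y(t)=\big(I-(1-l(t-1))b_tb_t^{\mathrm T}\big)y(t-1).
\]
We have $b_{t+h}=\pm b_t$. In an eigenbasis of $O$, any $n$ of the vectors $b_1,\dots,b_h$ form a Vandermonde matrix with distinct nodes, up to nonzero row and column factors. They are therefore independent.

Over a block of $h$ steps with $S$ successes, $y$ is multiplied by a product of orthogonal projections. If $S\ge n$, these have no common nonzero fixed vector, so the norm of the product is at most some fixed $\zeta\in(0,1)$. In all cases it is at most $\zeta^{(S-n)/h}$. Thus, when $h$ divides $k$,
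\[
\|x(k)\|\le a^k\zeta^{(k-L(k)-nk/h)/h}\|x_0\| .
\]
Since $1-\rho-n/h>0$, statement (iii) of Theorem~\ref{thm:main} holds for $a$ close enough to one.

\subsubsection*{C) Example 3}

Let $q\approx1.839$ be the real root of $q^3=q^2+q+1$.

\begin{proposition}\label{prop:cubic}
Let $(A,B)$ be a controllable third-order single-input plant with eigenvalues $-a$ and $\pm\mathrm ia$, where $1<a<q^{1/3}$. Then
\begin{equation}\label{eq:cubic}
\rho^*=\frac12-\frac{\ln a}{2\ln q}.
\end{equation}
Moreover, there is $\rho_{\mathrm{lin}}<\rho^*$ such that every linear law $u(t)=(1-l(t))Kx(t)$ has an unbounded trajectory under some $\rho_{\mathrm{lin}}$-admissible sequence.
\end{proposition}

\begin{IEEEproof}
Let $\rho_0\in(\frac13,\frac12)$ be the right side of \eqref{eq:cubic}. All pairs in question with the same $a$ are similar. We may therefore use states $z=(z_0,z_1,z_2,z_3)$, taken modulo constant vectors, with
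\[
Az=a(z_3,z_0,z_1,z_2),\qquad B=(1,0,0,0).
\]
By Lemma~\ref{lem:reduce}(b), every certificate has one level.

\emph{Lower bound.} Put $d=1+1/q=q^2-q$ and
\begin{equation}\label{eq:metric}
d_{01}=1,\quad d_{02}=d,\quad d_{03}=d_{12}=q,\quad d_{13}=q+1,\quad d_{23}=q^2 .
\end{equation}
These numbers define a metric on $\{0,1,2,3\}$, in which $d_{13}=d_{01}+d_{03}$ and $d_{23}=d_{02}+d_{03}$. Let $V(z)=\max_{i<j}|z_i-z_j|/d_{ij}$. With indices modulo four, $d_{ij}\le q\,d_{i+1,j+1}$, so \eqref{eq:c2} holds with $\varphi=aq$. For $i,j\le2$ we have $d_{i+1,j+1}=q\,d_{ij}$. So, with $\beta=a/q$, the vector $y=Az+Bu$ satisfies $|y_i-y_j|\le\beta V(z)d_{ij}$ for $i,j\ge1$. The input sets $y_0$ freely. McShane's extension \cite{mcshane}, $y_0=\min_{i\ge1}(y_i+\beta V(z)d_{0i})$, gives \eqref{eq:c1}. Finally, \eqref{eq:c3} reads $\rho<\rho_0$.

\emph{Upper bound.} Let $(V,\beta,\varphi)$ be any $\rho$-certificate with $\frac13<\rho<\frac12$. Define the metric $\delta_{ij}=\max\{|z_i-z_j|:V(z)\le1\}$, and scale $V$ so that $\delta_{01}=1$. Put $p=a/\beta$ and $g=\varphi/a$. From \eqref{eq:c1} and \eqref{eq:c2},
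\[
\delta_{12}\ge p,\quad\delta_{23}\ge p\delta_{12},\quad\delta_{13}\ge p\delta_{02},\qquad
\delta_{13}\le g\delta_{02},\quad\delta_{03}\le g .
\]
Hence $g\ge p$, and the triangle inequality gives
\begin{equation}\label{eq:squeeze}
p\delta_{02}\le\delta_{13}\le1+\delta_{03}\le1+g,\qquad
p^2\le p\delta_{12}\le\delta_{23}\le\delta_{02}+\delta_{03}\le\frac{1+g}p+g .
\end{equation}
Thus $g/p^2\ge(1-p^{-3})/(1+p^{-1})$. The right side increases with $p$ and equals $1/q$ at $p=q$. Consequently $g\ge\bar g:=\max\{p,p^2/q\}$. Condition \eqref{eq:c3} can be rewritten as
\begin{equation}\label{eq:rigid}
(1-2\rho)\ln^+\frac qp+(3\rho-1)\ln^+\frac pq+\rho\ln\frac g{\bar g}<2(\rho_0-\rho)\ln q .
\end{equation}
All terms on the left are nonnegative, so $\rho<\rho_0$. This proves \eqref{eq:cubic}.

\emph{Linear gains.} Suppose the last assertion is false. Lemma~\ref{lem:linear} then gives gains $K_\nu$ and associated certificates for ratios $\rho_\nu\uparrow\rho_0$. By \eqref{eq:rigid}, their parameters $p$ and $g$ tend to $q$. By \eqref{eq:squeeze} and $q^2=(1+q)/q+q$, their metrics tend to \eqref{eq:metric}. In particular, their unit balls are uniformly bounded. The gains are bounded too, since $A+BK_\nu$ is Schur stable and the map from $K$ to the characteristic polynomial is an affine bijection.

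Along a subsequence, $K_\nu\to K$, and the unit balls converge in the Hausdorff metric to a compact symmetric set $D$. We have $\max_{z\in D}(z_i-z_j)=d_{ij}$, and $D$ is invariant under
\[
S=(q/a)(A+BK),\qquad J=A/(aq).
\]
There is a linear functional $\ell$ with $Sz=q(z_2+\ell(z),z_0,z_1,z_2)$. Write $[x,y,t]$ for the state $(x,y,0,t)$. Then
\[
S[x,y,t]=q\big[\ell([x,y,t])-y,\ x-y,\ -y\big],\qquad J[x,y,t]=q^{-1}[t-y,\ x-y,\ -y].
\]
We claim that
\begin{equation}\label{eq:rule}
z=[x,y,t]\in D\ \text{ with $x=d$ or $y=q$}\quad\Longrightarrow\quad \ell(z)=1 .
\end{equation}
Indeed, the point $z'=Sz\in D$ then has $z'_1-z'_3=d_{01}+d_{03}$ or $z'_2-z'_3=d_{02}+d_{03}$. Either equality forces $q\ell(z)=z'_0-z'_3=d_{03}=q$.

The set $D$ contains some point $[d,y,t]$. By \eqref{eq:rule}, $-JS$ maps any such point to $[d,1/q,d-y]$. Applying this map twice shows that $P_1=[d,1/q,1]\in D$. Using \eqref{eq:rule} at each step, we find that $D$ also contains
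\[
P_2=SP_1=[q-1,q,-1],\qquad P_3=-SP_2=[d,q,q^2],\qquad P_4=-SP_3=[d,1/q,q^2],
\]
and that $\ell(P_i)=1$ for $i=1,\dots,4$. Comparing $P_4$ with $P_3$ and with $P_1$ shows that $\ell$ depends only on the first entry. Then $\ell(P_1)=\ell(P_2)=1$ gives $d=q-1$. This contradicts $d=q(q-1)$.
\end{IEEEproof}

\subsubsection*{D) Example 4}

Let $(A_2,B_2)$ be a plant from Example 3, and fix $\rho$ strictly between $\frac13$ and its threshold. By \eqref{eq:rigid}, the ratio $\varphi/\beta=pg$ is bounded over all its $\rho$-certificates. Let $\Lambda>1$ be such a bound, and consider
\[
A=\begin{bmatrix}0&\Lambda&0\\\Lambda&0&0\\0&0&A_2\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&1\\0&B_2\end{bmatrix}.
\]
On $\R^2\times\{0\}$, the norm $\max\{G|x_1|,|x_2|\}$ with $G>\Lambda$ satisfies \eqref{eq:c1} and \eqref{eq:c2} with $\beta=\Lambda/G$ and $\varphi=\Lambda G$. Since $\rho<\frac12$, it satisfies \eqref{eq:c3} for large $G$. The quotient by this subspace is the plant $(A_2,B_2)$. So the chain $\{0\}\subset\R^2\times\{0\}\subset\R^5$ meets every requirement of Definition~\ref{def:cert} other than \eqref{eq:c4}.

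Suppose $(A,B)$ had a $\rho$-certificate. Since $A$ has no stable eigenvalue, $W_1$ would contain a nonzero vector $Bu$. The first two entries of this vector are not both zero, so $A$ would have an eigenvalue of modulus $\Lambda$ on $W_1$. Thus $\varphi_1\ge\Lambda$, and \eqref{eq:c4} gives $\varphi_j/\beta_j>\Lambda$ for all $j$.

Let $\pi$ be the projection onto the last three coordinates, and let $j$ be the first index with $\pi W_j\ne\{0\}$. The norm $z\mapsto\min\{V_j(x):x\in W_j,\ \pi x=z\}$ on $\pi W_j$ satisfies \eqref{eq:c1}--\eqref{eq:c3} for $(A_2,B_2)$ with $\beta_j$ and $\varphi_j$. By Lemma~\ref{lem:reduce}(b), it is a certificate for that pair. This contradicts the choice of $\Lambda$. Hence each of the two subsystems tolerates the ratio $\rho$, but no causal controller achieves even (iv) for their interconnection.

\section{Conclusion}\label{sec:conclusion}

We have turned the sufficient condition of \cite{cih} into a necessary and sufficient condition for exponential stabilization, uniformly over loss budgets. Below the resulting threshold, a static event-triggered law stabilizes the plant almost surely. At and above it, no deterministic causal controller that attempts an exchange at every step achieves such uniform exponential stability.

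Several questions remain open. Our converse does not cover randomized controllers, or schedules that skip attempts in order to gain resilience. For plants with eigenvalues on the unit circle, it does not exclude convergence that is slower than exponential. For several inputs, it does not exclude convergence without uniformity over budgets.

\appendix

The following compactness lemma is used in Section~\ref{sec:attack}. It requires no bound on the inputs.

\begin{aplemma}\label{lem:compact}
Let $(A,B)$ act on a finite-dimensional normed space, and let $\omega$ be a nonnegative function on finite binary words. At least one of the following holds.
\begin{enumerate}
\item[(a)] Some tree $\xi$ with nonzero root satisfies $\sup_w\omega(w)\|\xi(w)\|<\infty$.
\item[(b)] For every $R>0$ there is $T\in\mathbb N$ such that every tree $\xi$ has a word $w$ with $|w|\le T$ and $\omega(w)\|\xi(w)\|\ge R\|\xi(\emptyset)\|$.
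\end{enumerate}
\end{aplemma}

\begin{IEEEproof}
Suppose (b) fails for some $R$. Then for each $T$ there is a tree $\xi_T$ with $\|\xi_T(\emptyset)\|=1$ and $\omega(w)\|\xi_T(w)\|<R$ for $|w|\le T$. Let $\mathcal S=\{\emptyset\}\cup\{w:\omega(w)>0\}$. Along a diagonal subsequence, $\xi_T(w)$ converges to some $y(w)$ for every $w\in\mathcal S$. The limits satisfy $\|y(\emptyset)\|=1$ and $\omega(w)\|y(w)\|\le R$. It remains to extend $y$ to a tree.

Let $Y_k$ be the set of trees of depth $k$ that agree with $y$ on the words of $\mathcal S$ of length at most $k$. The restrictions of trees of depth $k$ to these words form a finite-dimensional linear space, which is closed. Hence $Y_k$ is a nonempty affine space. For fixed $k$, the truncations of $Y_{k'}$ to depth $k$, for $k'\ge k$, form a decreasing sequence of nonempty finite-dimensional affine spaces. This sequence is eventually equal to some $Y_k^\infty\neq\emptyset$. By taking $k'$ large enough for both $k$ and $k+1$, we see that each element of $Y_k^\infty$ extends to an element of $Y_{k+1}^\infty$. Successive extensions give a tree that agrees with $y$ on $\mathcal S$, which proves (a).
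\end{IEEEproof}

\end{document}
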